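# Spot Checks: The Optimal Rate for Recovering a Teacher Policy from Its Distilled Student

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy distillation turns a large flow policy into a small one, but the student can retain an error of order $\sqrt{\mathcal L}$, where $\mathcal L$ is its distillation loss. Speculative sampling removes this error by evaluating the teacher at every denoising step. We determine what is possible when the teacher is evaluated at only $n$ states per action on average. For stochastic samplers with $N$ steps and an $L$-Lipschitz teacher, the minimax total variation error on all sufficiently fine grids is

$$
\Theta\Big(\min\Big\{1,\ \sqrt{\mathcal L},\ \frac{(1+L+\log N)\,\mathcal L}{n}\Big\}\Big).
$$

A few teacher calls therefore square the distillation error. The upper bound is dimension-free, assumes neither coverage nor regularity of the student, and holds for entire closed-loop episodes. The lower bound applies to every adaptive algorithm. As a consequence, if an $\varepsilon$-accurate network costs $\varepsilon^{-\gamma}$ per evaluation with $\gamma>2$, the optimal expected cost of an $\varepsilon$-accurate sample is $\Theta(\varepsilon^{1-\gamma})$. This is a vanishing fraction of one forward pass.

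## 1 Introduction

Large flow policies are accurate but expensive to run, and distillation is a standard way to make them deployable. On-policy distillation (OPD) fits the student's velocity to the teacher's at states that the student generates (Li et al., 2026). FastOPD (Oh et al., 2026) showed that training can use one teacher evaluation per trajectory in place of one per step. Its students are much faster than their teachers, but they recover only part of the teacher's performance, 84% on LIBERO.

The accompanying theory bounds a Wasserstein error by the square root of the training loss, under density-ratio assumptions. The analysis of Li, Wan and Zhu (2026) also relies on coverage. A small student cannot drive its loss to zero, so such bounds leave a gap that further training does not close. Closing it by checking every step against the teacher gives up the savings of distillation.

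In this work, we ask what single-state supervision achieves when it is kept at deployment. The student drives the sampler, and the teacher is consulted at a few random states, which we call **spot checks**. We prove that $n$ checks per action give total variation error at most $\Lambda\mathcal L/n$. Here $\mathcal L$ is the on-policy loss of the deployed sampler, and $\Lambda$ is linear in the teacher's Lipschitz constant. We also prove that no algorithm does better in the worst case, up to a universal constant.

The update rule is the two-level case of the multilevel Euler–Maruyama method of Jacot (2026), the closest earlier work. Its pathwise analysis gives an error of order $n^{-1/2}$, with a factor exponential in the Lipschitz constant, and assumes uniform error bounds on the networks. Our contributions are the query schedule, a distributional analysis that removes these three limitations, and the matching lower bound. For sampling in total variation, this lowers Jacot's compute exponent from $\gamma$ to the optimal $\gamma-1$.

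## 2 Background

**Flow Policies as Gaussian Chains.** Given a context, the teacher generates an action $X_N\in\mathbb R^d$ by

$$
X_i=X_{i-1}+b_i(X_{i-1})+s_i\xi_i,\qquad i=1,\dots,N, \tag{1}
$$

where $X_0,\xi_1,\dots,\xi_N$ are independent standard Gaussians and $s_i>0$. The Euler–Maruyama kernels from which Oh et al. derive their objective have this form, with

$$
b_i(x)=\Delta t\Big[\Big(1+\frac{\sigma_t^2(1-t)}{2t}\Big)v_\phi(x,t)+\frac{\sigma_t^2}{2t}x\Big],\qquad s_i^2=\sigma_t^2|\Delta t|.
$$

Unless stated otherwise, $b_i$ is $\ell_i$-Lipschitz in every context, and $L=\sum_i\ell_i$. The teacher need not be a gradient field or the exact velocity of any distribution. The *uniform grid* is the case $s_i^2=1/N$ and $\ell_i=L/N$.

**Episodes.** An episode has $H$ rounds. In each round, the environment draws a context from an arbitrary kernel given the earlier contexts and actions, and the policy returns an action. The total variation (TV) distance between two laws of this transcript bounds the difference in success rates. We suppress contexts in the notation.

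**On-policy Loss.** At step $i$, the student proposes a drift $a_i$. It may be any measurable function of the past, including earlier teacher answers. The KL divergence between the student's and teacher's transitions is

$$
\kappa_i=\frac{\|a_i-b_i(X_{i-1})\|^2}{2s_i^2}.
$$

For a student with velocity $v_\theta$, this is the quantity $w_\sigma\|v_\theta-v_\phi\|^2$ in Proposition 1 of Oh et al. A sampler's on-policy loss is $\mathcal L=\mathbb E\sum\kappa_i$, summed over the states it visits in an episode. When the student runs alone, Pinsker's inequality gives TV error at most $\sqrt{\mathcal L/2}$.

**Reducing Teacher Evaluations.** Speculative samplers (De Bortoli et al., 2025; Bullo et al., 2026) are exact and reduce latency, but they evaluate the teacher at all $N$ steps, in batches. Without a student, accurate score estimates allow high-accuracy sampling (Chen et al., 2026a), yet $\widetilde\Omega(\sqrt d)$ queries are needed in general (Xun and Price, 2026).

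Das et al. (2023) and Kandasamy and Nagaraj (2024) showed that Gaussian noise hides unbiased drift errors, using moments beyond the second. A $1/\varepsilon$ query complexity under bounded variance also arises for log-concave sampling with stochastic gradients (Chen et al., 2026b).

## 3 Spot Checks: Single-State Supervision at Deployment

**Overview.** At step $i$, we call the teacher with probability $p_i$. If we do, we apply its correction amplified by $1/p_i$:

$$
X_i=X_{i-1}+a_i+\frac{B_i}{p_i}\big(b_i(X_{i-1})-a_i\big)+s_i\xi_i,\qquad B_i\sim\mathrm{Bernoulli}(p_i). \tag{2}
$$

The resulting path has visible jumps, so a comparison of path laws is of no use. We compare final actions. The drift error has mean zero, so its effect depends on second derivatives of the teacher's output law. We first bound these derivatives and then choose $p_i$ to match them.

**Curvature of the Teacher.** Define

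$$
G_i=\prod_{k\le i}(1+\ell_k),\qquad \tau_i=\frac{s_i^2}{G_i^2},\qquad T_i=\sum_{j\ge i}\tau_j .
$$

Thus $T_i$ is the noise still to come, discounted by the largest expansion the teacher can produce. Set

$$
\omega_i=\frac{\tau_i}{T_i}+\frac12\sum_{j>i:\ T_j>T_i/2}\frac{\ell_j\,\tau_i}{\sqrt{T_j(T_i-T_j)}},
\qquad
\Lambda=1+3L+\log\frac{\sum_i s_i^2}{s_N^2}. \tag{3}
$$

On the uniform grid, $\Lambda=1+3L+\log N$.

**Proposition 1 (Curvature).** *Let $f:\mathbb R^d\to[0,1]$ be measurable. Let $F_i(y)$ be the expectation of $f(X_N)$ when $X_i=y+s_i\xi_i$ and the teacher performs the remaining steps. Then*

$$
s_i^2\sup_y\|\nabla^2F_i(y)\|_{\mathrm{op}}\le\omega_i,\qquad\text{and}\qquad\sum_i\omega_i\le\Lambda .
$$

The bound concerns two derivatives although the teacher is only Lipschitz, and it does not involve $d$.

**Unbiased Drift Errors.** The hybrid argument of weak error analysis (Bally and Talay, 1996) turns this into a bound for any unbiased implementation of the teacher.

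**Proposition 2 (Unbiased Drifts).** *Suppose a sampler replaces $b_i(X_{i-1})$ in (1) by a random vector $\hat b_i$, drawn before $\xi_i$, whose conditional mean given the past is $b_i(X_{i-1})$. Let $\hat P$ and $P$ be the transcript laws of this sampler and of the teacher. Then*

$$
\mathrm{TV}(\hat P,P)\le\mathbb E\sum_{\text{rounds}}\sum_{i=1}^N\omega_i\,\frac{\|\hat b_i-b_i(X_{i-1})\|^2}{2s_i^2},
$$

*where the expectation is over the sampler's own states.*

This suggests calling the teacher in proportion to $\omega_i$.

> **Algorithm 1: Spot-checked sampling of one action**
>
> **Require:** teacher $b$, student $a$, budget $n>0$.
>
> 1. Set $p_i=\min\{1,n\omega_i/\Lambda\}$ and draw $X_0\sim\mathcal N(0,I)$.
> 2. For $i=1,\dots,N$: compute $a_i$, draw a fresh $B_i\sim\mathrm{Bernoulli}(p_i)$, call the teacher only if $B_i=1$, and apply (2).
> 3. Return $X_N$.

**Theorem 1 (Upper Bound).** *For every student, environment, horizon and dimension, Algorithm 1 makes at most $n$ teacher calls per action in expectation. If $\mathcal L$ is its on-policy loss, then*

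$$
\mathrm{TV}(\hat P,P)\le\frac{\Lambda\,\mathcal L}{n}.
$$

To guarantee error $\varepsilon$, a student alone needs loss of order $\varepsilon^2$. With spot checks, loss $n\varepsilon/\Lambda$ suffices, and this may exceed one. The bound can also be estimated at no extra cost, because $\sum B_i\kappa_i/p_i$ is an unbiased estimate of $\mathcal L$ that uses only the calls already made.

**Optimality.** A different algorithm might choose its queries adaptively, leave the trajectory, or use rejection. We show that none of this improves the rate.

Fix the uniform grid and a single action. For a student given by functions $a_i:\mathbb R^d\to\mathbb R^d$, let $\mathcal T(a)$ be the set of teachers satisfying

$$
\mathrm{Lip}(b_i)\le\frac LN,\qquad \sum_i\sup_x\frac{\|a_i(x)-b_i(x)\|^2}{2s_i^2}\le\mathcal L .
$$

For these teachers, the loss is at most $\mathcal L$ under every distribution of states.

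An *$n$-call algorithm* knows $a$ and all parameters, and has unlimited computation. It adaptively requests values $b_i(x)$, making at most $n$ requests in expectation for each teacher in $\mathcal T(a)$. Define

$$
\mathcal R=\sup_{d,\,a}\ \inf_{n\text{-call algorithms}}\ \sup_{b\in\mathcal T(a)}\ \mathrm{TV}\big(\text{law of the output},\ \text{law of }X_N\text{ under }b\big).
$$

**Theorem 2 (Minimax Rate).** *There are universal constants $c,C>0$ such that, for all $L,\mathcal L,n>0$ and all $N\ge C(1+L+\mathcal L+n^2/\mathcal L)^2$,*

$$
c\rho\le\mathcal R\le\rho,\qquad \rho=\min\Big\{1,\sqrt{\mathcal L},\frac{\Lambda\mathcal L}{n}\Big\}.
$$

The dependence on each of $\mathcal L$, $n$, $L$ and $N$ is therefore sharp. For $\mathcal L\le1$, teacher calls begin to improve the worst-case rate when $n$ is of order $\Lambda\sqrt{\mathcal L}$. All proofs are in Appendix A.

## 4 Consequences

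### 4.1 A Ladder of Students

Following Jacot (2026), suppose that networks of increasing size are available. On the uniform grid, write the target drift as $b_i=g_i/N$. Let $A\ge1$, and let $g^0=0,g^1,g^2,\dots$ be $L$-Lipschitz approximations with $\sup_{i,x}\|g^k_i(x)-g_i(x)\|\le A2^{-k}$. One evaluation of $g^k$ costs $2^{\gamma k}$, and only these evaluations are charged. Thus one pass through an $\varepsilon$-accurate network costs about $(A/\varepsilon)^\gamma$.

**Theorem 3 (Optimal Compute Exponent).** *Let $\gamma>2$ and $0<\varepsilon\le1/12$. For all $N$ and $d$, the law of $X_N$ can be sampled to TV error $\varepsilon$ at expected cost at most*

$$
C_\gamma(1+L)\;\varepsilon\,(A/\varepsilon)^\gamma ,
$$

*where $C_\gamma$ depends only on $\gamma$. Every algorithm with this accuracy on all such ladders has expected cost at least $12^{-\gamma}\varepsilon(A/\varepsilon)^\gamma$ on one of them.*

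Jacot obtains cost of order $\varepsilon^{-\gamma}$, with a constant exponential in $L$, for pathwise error $\varepsilon$, and estimates $\gamma\approx2.5$ on image data. Theorem 3 shows that matching the distribution is cheaper by a factor $\varepsilon$. For small $\varepsilon$, most samples never call the largest network.

### 4.2 Distilling During Deployment

Each spot check also supplies a training label, as in DAgger (Ross et al., 2011). Define the single-state loss $q_i=\Lambda\kappa_i/\omega_i$. Let $\Pi$ be a finite class of students, each with $q_i\le D$ at all steps, states and contexts.

Run Algorithm 1 with the weighted average of the drifts in $\Pi$. Give each member a weight proportional to $\exp(-\sum q/(2D))$, where the sum runs over its losses on all earlier calls.

**Corollary 1 (Lifetime Guarantee).** *Let $\mathcal L(\pi)$ be the expected total loss of $\pi$ on the visited states. For every number of rounds $H$,*

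$$
\mathrm{TV}(\hat P,P)\le\frac{2\Lambda D\log|\Pi|}{n^2}+\frac{\Lambda}{n}\min_{\pi\in\Pi}\mathcal L(\pi).
$$

If $\Pi$ contains the teacher, then $n=\sqrt{2\Lambda D\log|\Pi|/\varepsilon}$ calls per action keep the whole transcript within $\varepsilon$ of the teacher's. This includes the learning phase and is independent of $H$.

### 4.3 Ablation of the Assumptions

**Whose States and Whose Regularity.** Theorem 1 measures the loss on the corrected sampler's states. A student that has already been trained comes instead with a loss $\mathcal L_S$ on its own uncorrected stochastic rollouts. A different correction, spread over the remaining steps, works with this loss and assumes no regularity of the teacher.

**Theorem 4 (Frozen Student, Arbitrary Teacher).** *Consider one action. Suppose that $a_i$ is an $\ell_i$-Lipschitz function of the current state and that $b_i$ is only measurable. There is a sampler that uses at most $n$ teacher calls and $(1+n)N$ student calls in expectation, and has TV error at most*

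$$
\Big(7+\frac\Lambda n\Big)\mathcal L_S .
$$

**Noise.** Squaring the error requires a stochastic sampler. For the deterministic flow of a general Lipschitz teacher, the square root cannot be removed.

**Proposition 3 (Deterministic Flows).** *Let $n\ge1$ and $0<\mathcal L\le1$. Consider teachers $\dot x=v(x,t)$ on $\mathbb R\times[0,1]$ that are $1$-Lipschitz in $x$ and start from $\mathcal N(0,1)$. There is a student $a$ with the following property. For every algorithm making at most $n$ expected calls to $v$, some teacher with $\int_0^1\sup_x|v-a|^2dt\le\mathcal L$ forces both*

$$
\mathrm{TV}\ge\frac1{20}\qquad\text{and}\qquad W_1\ge\frac1{210}\sqrt{\mathcal L/n}.
$$

## 5 Conclusion

We determined the minimax trade-off between distillation loss, teacher calls and sampling error for stochastic flow policies. Single-state supervision at deployment attains it, and the same analysis gives the optimal compute exponent for a ladder of students with $\gamma>2$.

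The results have limits. They concern the chain (1) and losses on its states, rather than the deterministic one-jump states used to train FastOPD. The student supplies a drift at every step, although it may reuse a cached prediction. The lower bound uses high-dimensional teachers that vary abruptly in time, so additional structure may permit faster rates. We report no experiments, and the benefit for a given policy depends on its value of $\Lambda\mathcal L$.

## References

- J. Altschuler and S. Chewi (2023). Shifted composition I: Harnack and reverse transport inequalities.
- M. Arnaudon, A. Thalmaier and F.-Y. Wang (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*
- V. Bally and D. Talay (1996). The law of the Euler scheme for stochastic differential equations I. *Probab. Theory Related Fields.*
- M. Bullo, Y. Liu, Ö. S. Güner, A. Mukherjee and D. Gündüz (2026). Rank-aware speculative sampling for diffusion draft trees. arXiv:2610.02251.
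- N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games.*
- F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin (2026a). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin (2026b). High-accuracy log-concave sampling with stochastic queries.
- A. Das, D. Nagaraj and A. Raj (2023). Utilising the CLT structure in stochastic gradient based sampling. *COLT.*
- V. De Bortoli, A. Galashov, A. Gretton and A. Doucet (2025). Accelerated diffusion models via speculative sampling. *ICML.*
- V. Feldman, I. Mironov, K. Talwar and A. Thakurta (2018). Privacy amplification by iteration. *FOCS.*
- A. Jacot (2026). Polynomial speedup in diffusion models with the multilevel Euler–Maruyama method. arXiv:2603.24594.
- S. Kandasamy and D. Nagaraj (2024). The Poisson midpoint method for Langevin dynamics. *NeurIPS.*
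- Li et al. (2026). DiffusionOPD. Preprint, as cited by Oh et al.
- Z. Li, C. Wan and B. Zhu (2026). FlowMap-OPD: On-policy distillation for few-step flow-map generators. arXiv:2609.37851.
- Y. Oh et al. (2026). FastOPD: On-policy distillation for lightweight VLA deployment. arXiv:2610.02832.
- S. Ross, G. Gordon and J. A. Bagnell (2011). A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS.*
- Z. Xun and E. Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

## A Proofs

We begin with a known coupling, which absorbs a shift gradually into later noise (Arnaudon et al., 2006; Feldman et al., 2018; Altschuler and Chewi, 2023). We prove the form we need.

**Lemma 1.** *Let $m_j$ be $1$-Lipschitz maps, let $\tau_i,\dots,\tau_k\ge0$ with $\tau_k>0$, and put $R_j=\tau_j+\dots+\tau_k$ and $R_{k+1}=0$. Consider the chain*

$$
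Y_i=y+\sqrt{\tau_i}\,\xi_i,\qquad Y_j=m_j(Y_{j-1})+\sqrt{\tau_j}\,\xi_j\quad(i<j\le k).
$$

*For $z\in\mathbb R^d$, define along the path*

$$
\Delta_i=z,\qquad c_j=\frac{\sqrt{\tau_j}}{R_j}\Delta_j,\qquad \Delta_{j+1}=m_{j+1}\Big(Y_j+\frac{R_{j+1}}{R_j}\Delta_j\Big)-m_{j+1}(Y_j).
$$

*(a) We have $\|c_j\|\le\|z\|\sqrt{\tau_j}/R_i$.*

*(b) If each $\xi_j$ has conditional law $\mathcal N(c_j,I)$, then $Y_k$ has the law of the endpoint of the original chain started from $y+z$.*

*(c) If $|g|\le M$, then $y\mapsto\mathbb Eg(Y_k)$ is $M/\sqrt{R_i}$-Lipschitz for the original chain.*

*Proof.* Since $\|\Delta_{j+1}\|\le(R_{j+1}/R_j)\|\Delta_j\|$, we have $\|\Delta_j\|\le\|z\|R_j/R_i$. This gives (a).

For (b), write $\xi_j=c_j+\zeta_j$ with independent standard Gaussians $\zeta_j$, and set $Y_j'=Y_j+(R_{j+1}/R_j)\Delta_j$. Then $Y_i'=y+z+\sqrt{\tau_i}\zeta_i$ and

$$
Y_j'=m_j(Y_{j-1})+\Delta_j+\sqrt{\tau_j}\zeta_j=m_j(Y'_{j-1})+\sqrt{\tau_j}\zeta_j .
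$$

Finally, $Y_k'=Y_k$.

By (a), the KL divergence from the shifted noise law to the standard one is at most $\|z\|^2/(2R_i)$. By (b) and Pinsker's inequality, the endpoint laws from $y$ and $y+z$ are within TV distance $\|z\|/(2\sqrt{R_i})$. This gives (c). ∎

We also use the following inequality for $0<q\le1$:

$$
\frac1{1+q+\dots+q^{m-1}}=1-q+\frac{q^m}{1+q+\dots+q^{m-1}}\le1-q+\frac1m. \tag{4}
$$

### Proof of Proposition 1 (Curvature)

**Rescaling.** Put $Y_j=X_j/G_j$. The teacher becomes $Y_j=m_j(Y_{j-1})+\sqrt{\tau_j}\xi_j$, where

$$
m_j(y)=\alpha_jy+r_j(y),\qquad \alpha_j=\frac1{1+\ell_j},\qquad \mathrm{Lip}(r_j)\le\frac{\ell_j}{1+\ell_j}.
$$

In particular, $m_j$ is $1$-Lipschitz. Let $U_j(y)=F_j(G_jy)$. It is smooth, being a Gaussian convolution of a bounded function. Lemma 1(c), applied to $f-\frac12$, gives

$$
\|\nabla U_j\|\le\frac1{2\sqrt{T_j}}. \tag{5}
$$

We must show that $\tau_i\|\nabla^2U_i\|_{\mathrm{op}}\le\omega_i$.

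**A formula for the first derivative.** Fix a unit vector $w$. For $j<N$,

$$
U_j(y)=\mathbb E\,U_{j+1}\big(m_{j+1}(Y_j)\big),\qquad Y_j=y+\sqrt{\tau_j}\xi_j .
$$

Since $Y_j$ has a density, Rademacher's theorem and dominated convergence give

$$
\partial_wU_j(y)=\mathbb E\big[\alpha_{j+1}(\partial_wU_{j+1})(m_{j+1}(Y_j))+\psi_{j+1}(Y_j)\big].
$$

Here $\psi_j(x)=\langle\partial_wr_j(x),\nabla U_j(m_j(x))\rangle$, set to zero where $r_j$ is not differentiable. By (5), $|\psi_j|\le\ell_j/(2\sqrt{T_j})$.

Let $k\ge i$ be the last index with $T_k>T_i/2$. Iterating from $i$ to $k$ gives

$$
\partial_wU_i(y)=A_k\,\mathbb E\,\partial_wU_k(Z)+\sum_{j=i+1}^kA_{j-1}\,\mathbb E\,\psi_j(Y_{j-1}), \tag{6}
$$

where $A_j=\prod_{i<l\le j}\alpha_l\le1$. The chain starts from $Y_i=y+\sqrt{\tau_i}\xi_i$. The variable $Z$ equals $m_k(Y_{k-1})$ if $k>i$, and $y$ if $k=i$.

**Lipschitz bounds for the terms of (6).** The chain up to $Y_{j-1}$ has total noise variance $T_i-T_j$. By Lemma 1(c), the $j$th summand is Lipschitz in $y$ with constant

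$$
\frac{\ell_j}{2\sqrt{T_j(T_i-T_j)}}.
$$

For the first term, split $\tau_k=\tau'+\tau''$, where $\tau'=T_k-T_i/2>0$ and $\tau''=T_i/2-T_{k+1}\ge0$, with $T_{N+1}=0$. Define $\widetilde U$ like $U_k$, with $\tau''$ in place of $\tau_k$. Its chain has total variance $T_i/2$, so $\widetilde U$ is $1/\sqrt{2T_i}$-Lipschitz by Lemma 1(c). Moreover,

$$
\partial_wU_k(x)=\mathbb E\,\partial_w\widetilde U(x+\sqrt{\tau'}\xi).
$$

The first term of (6) is therefore the expectation of a function bounded by $1/\sqrt{2T_i}$, at the end of a chain with total variance $T_i-T_k+\tau'=T_i/2$. By Lemma 1(c), it is $1/T_i$-Lipschitz.

Adding the bounds shows that $\partial_wU_i$ is $(\omega_i/\tau_i)$-Lipschitz, as required.

**Summing the weights.** Since $1-x\le-\log x$ and $G_N\le e^L$,

$$
\sum_i\frac{\tau_i}{T_i}\le1+\log\frac{T_1}{\tau_N}\le1+2L+\log\frac{\sum_is_i^2}{s_N^2}.
$$

For $i<j$, we have $\tau_i/\sqrt{T_i-T_j}\le2\big(\sqrt{T_i-T_j}-\sqrt{T_{i+1}-T_j}\big)$. For fixed $j$, the sum over those $i<j$ with $T_i<2T_j$ telescopes to at most $2\sqrt{T_j}$. Exchanging the order of summation in (3) gives

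$$
\sum_i\Big(\omega_i-\frac{\tau_i}{T_i}\Big)\le\sum_j\ell_j=L. \tag{7}
$$

Hence $\sum_i\omega_i\le\Lambda$. ∎

### Proof of Proposition 2 (Unbiased Drifts)

First consider one action and a measurable $f:\mathbb R^d\to[0,1]$. Let $J_i$ be the expectation of $f(X_N)$ when the sampler performs the first $i$ steps and the teacher performs the rest. With $X_{i-1}$ denoting the sampler's state,

$$
J_i-J_{i-1}=\mathbb E\big[F_i(X_{i-1}+\hat b_i)-F_i(X_{i-1}+b_i(X_{i-1}))\big].
$$

Expand around $X_{i-1}+b_i(X_{i-1})$. The linear term has conditional mean zero. By Proposition 1, the remainder is at most $\omega_i\|\hat b_i-b_i(X_{i-1})\|^2/(2s_i^2)$ in absolute value. Summing over $i$ proves the claim for one action.

For an episode, fix an event determined by the transcript. Let hybrid $r$ use the sampler in the first $r$ rounds and the teacher afterwards. To compare hybrids $r$ and $r-1$, condition on everything before the denoising in round $r$. Let $f(x)$ be the probability of the event if action $r$ is $x$ and the teacher acts from then on. Apply the one-action bound to this $f$, take expectations, and sum over $r$. ∎

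### Proof of Theorem 1 (Upper Bound)

The expected number of calls per action is $\sum_ip_i\le n\sum_i\omega_i/\Lambda\le n$. In (2),

$$
\hat b_i-b_i=(B_i/p_i-1)(b_i-a_i).
$$

This has conditional mean zero, so Proposition 2 gives

$$
\mathrm{TV}(\hat P,P)\le\mathbb E\sum\omega_i\Big(\frac1{p_i}-1\Big)\kappa_i. \tag{8}
$$

The coefficient of $\kappa_i$ vanishes when $p_i=1$ and is at most $\Lambda/n$ otherwise. ∎

### Proof of Theorem 2 (Minimax Rate)

The upper bound follows by choosing the better of Algorithm 1 and the student alone.

For the lower bound, we hide all of the teacher's disagreement with the student in one of many short time intervals. Set

$$
\theta=\frac{\rho}{1056},\qquad \delta=\frac{\theta^2}{2\mathcal L}\le\frac18 .
$$

Since $\rho^2/\mathcal L\ge\min\{1/\mathcal L,1,\mathcal L/n^2\}$, the condition on $N$ ensures, for $C$ large enough, that

$$
N^{-1/2}+L/N\le\delta. \tag{9}
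$$

In particular, $N\ge64$ and $L\le N$.

**The student.** Take $a_i(x)=Lx/(2N)$ and $\alpha=1+L/(2N)$. In the coordinates $Y_i=\alpha^{-i}X_i$, the student is a Gaussian random walk with step variances $u_i=\alpha^{-2i}/N$. Put $W_i=\sum_{j\ge i}u_j\le1$ and $m=\lceil\sqrt N\rceil$. By (4) and (9),

$$
u_i/W_i\le\delta\qquad\text{for }i\le N-m. \tag{10}
$$

**Many intervals.** Starting from $s=1$, form consecutive intervals $I=[s,s')$, where $s'$ is the first index with $W_{s'}\le(1-\delta)W_s$. Keep the $M$ intervals contained in $[1,N-m]$. Each satisfies

$$
u(I):=\sum_{i\in I}u_i\ge\delta W_s,\qquad W_{s'}\ge(1-\delta)^2W_s\ge e^{-4\delta}W_s,
$$

where the second bound uses (10). Over the leftover steps, $W$ retains at least a fraction $1-\delta$ of its value. Hence

$$
4\delta(M+1)\ge\log\frac{W_1}{W_{N-m+1}}.
$$

Let $r=\alpha^2$, so that $\log r\ge L/(2N)$. The arithmetic–geometric mean inequality gives

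$$
\frac{W_1}{W_{N-m+1}}=\frac{\sum_{k=0}^{N-1}r^k}{\sum_{k=0}^{m-1}r^k}\ge\frac Nm\,r^{(N-1)/2-(m-1)}\ge\frac{\sqrt N}2\,e^{L/8}.
$$

Thus $4\delta M\ge\frac12\log N+\frac L8-\log2-\frac12\ge\Lambda/24$, and so

$$
M\ge\frac{\Lambda}{96\delta}. \tag{11}
$$

**The teachers.** The null teacher equals the student. For an interval $I=[s,s')$, write $W=W_s$ and $\beta_i=\theta\sqrt W\,u_i/u(I)$. Teacher $I$ equals the student outside $I$. For $i\in I$, it follows

$$
Y_i=Y_{i-1}+\frac{\beta_i}{\sqrt d}\sin\Big(\frac{Y_{i-1}}{\sqrt W}\Big)+\sqrt{u_i}\,\xi_i,
$$

with the sine applied to each coordinate. The sum of its largest per-step losses is at most

$$
\sum_{i\in I}\frac{\beta_i^2}{2u_i}=\frac{\theta^2W}{2u(I)}\le\frac{\theta^2}{2\delta}=\mathcal L .
$$

In the original coordinates, $\mathrm{Lip}(b_i)\le L/(2N)+\alpha\beta_i/\sqrt{dW}$, which is at most $L/N$ for large $d$. All these teachers then belong to $\mathcal T(a)$.

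**Their outputs are separated.** The $d$ coordinates are independent and identically distributed. Consider one coordinate, replace $d^{-1/2}$ by a parameter $t$, and let $\chi(t)=\mathbb E\cos(Y_N/\sqrt W)$. Differentiating at $t=0$, where the chain is a Gaussian walk, gives

$$
-\chi'(0)=\sum_{i\in I}\frac{\beta_i}{\sqrt W}\,\mathbb E\Big[\sin\frac{Y_N}{\sqrt W}\sin\frac{Y_{i-1}}{\sqrt W}\Big]
=\sum_{i\in I}\frac{\beta_i}{\sqrt W}\,e^{-W_i/(2W)}\,\mathbb E\sin^2\frac{Y_{i-1}}{\sqrt W}.
$$

Here $W_i\le W$, and $Y_{i-1}$ is a centered Gaussian of variance at least $1\ge W$. Therefore

$$
-\chi'(0)\ge\theta\,e^{-1/2}\,\frac{1-e^{-2}}2\ge\frac\theta4 .
$$

Consider the statistic

$$
S_d=d^{-1/2}\sum_{l=1}^d\big(\cos(Y_{N,l}/\sqrt W)-\chi(0)\big).
$$

By the central limit theorem for bounded triangular arrays, it converges to $\mathcal N(0,\nu^2)$ under the null teacher and to $\mathcal N(\chi'(0),\nu^2)$ under teacher $I$, for some $0<\nu\le1$. The two probabilities of $\{S_d\le0\}$ thus differ in the limit by at least $\Phi(\theta/4)-\frac12>\theta/11$, where $\Phi$ is the standard normal distribution function.

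There are finitely many intervals. We may therefore fix $d$ so large that every teacher $I$ has output law at TV distance at least $\theta/11$ from that of the null teacher.

**The algorithm misses an interval.** Run any $n$-call algorithm with the null teacher. By (11), some interval $I$ is queried with probability at most

$$
\frac nM\le\frac{48\,\theta^2n}{\Lambda\mathcal L}\le\frac\theta{22}.
$$

With the same internal randomness, the runs with the null teacher and teacher $I$ agree until the first query in $I$. Their output laws are therefore within $\theta/22$. By the triangle inequality, the algorithm has error at least $\theta/44$ on one of these two teachers. ∎

### Proof of Theorem 3 (Optimal Compute Exponent)

**Upper bound.** Let $h=1/N$ and $K=\lceil\log_2(A/\varepsilon)\rceil$. The chains driven by $g^K$ and $g$ have KL divergence at most $\varepsilon^2/2$, hence TV distance at most $\varepsilon/2$. It remains to sample the chain driven by $g^K$ to error $\varepsilon/2$.

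Let $S=\sum_i\sqrt{h\omega_i}$. By (4) and (7), $\omega_i\le1/(N-i+1)+\omega_i'$ with $\omega_i'\ge0$ and $\sum_i\omega_i'\le3L$. Cauchy–Schwarz gives $S\le2+\sqrt{3L}$. Define

$$
D_k=3A2^{-k},\qquad Z=\sum_{k=1}^KD_k2^{\gamma k/2},\qquad n_k=\frac{S^2ZD_k2^{-\gamma k/2}}\varepsilon,\qquad p_{ik}=\min\Big\{1,\frac{n_k\sqrt{h\omega_i}}S\Big\}.
$$

With independent $B_{ik}\sim\mathrm{Bernoulli}(p_{ik})$, use Jacot's unbiased estimator

$$
\hat b_i=h\sum_{k=1}^K\frac{B_{ik}}{p_{ik}}\,(g_i^k-g_i^{k-1})(X_{i-1}).
$$

Since $\|g_i^k-g_i^{k-1}\|\le D_k$, Proposition 2 bounds the error by

$$
\sum_{i,k}\frac{h\omega_iD_k^2}2\Big(\frac1{p_{ik}}-1\Big)\le\frac{S^2}2\sum_k\frac{D_k^2}{n_k}=\frac\varepsilon2 .
$$

The expected cost is at most $2\sum_kn_k2^{\gamma k}=2S^2Z^2/\varepsilon$. For $\gamma>2$, summing the geometric series gives $Z\le C_\gamma' A(A/\varepsilon)^{\gamma/2-1}$, which proves the bound.

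**Lower bound.** Take $d=1$ and $\theta=12\varepsilon\le1$. In the first ladder, $g$ and all $g^k$ vanish. In the second, $g=\theta$ and $g^k=\theta\,\mathbf 1\{A2^{-k}<\theta\}$.

The target laws are $\mathcal N(0,2)$ and $\mathcal N(\theta,2)$, at TV distance at least $\theta/4=3\varepsilon$. The algorithm's two output laws must therefore differ by at least $\varepsilon$. Hence, on the first ladder, it calls a level with $A2^{-k}<\theta$ with probability at least $\varepsilon$. Such a call costs at least $(A/\theta)^\gamma$. ∎

### Proof of Corollary 1 (Lifetime Guarantee)

When $p_i<1$, we have $(\omega_i/p_i)\,\mathbb E\kappa_i=(\Lambda/n^2)\,\mathbb E[B_iq_i]$. Thus (8) gives

$$
\mathrm{TV}(\hat P,P)\le\frac\Lambda{n^2}\,\mathbb E\sum_{\text{calls}}q_i .
$$

We apply the standard exponential weights argument (Cesa-Bianchi and Lugosi, 2006). As a function of the proposed drift, $q_i$ is a multiple of a squared distance, so $e^{-q_i/(2D)}$ is concave on the ball $\{q_i\le D\}$. Applying Jensen's inequality at each call and multiplying over calls gives, for every $\pi\in\Pi$,

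$$
\sum_{\text{calls}}q_i\le2D\log|\Pi|+\sum_{\text{calls}}q_i(\pi).
$$

Since $p_i\le n\omega_i/\Lambda$, the last sum has expectation at most $n\mathcal L(\pi)$. ∎

### Proof of Theorem 4 (Frozen Student, Arbitrary Teacher)

Assume $\mathcal L_S<\infty$. After rescaling by $G_i$, the student is the chain $Y_j=m_j(Y_{j-1})+\sqrt{\tau_j}\xi_j$ with $1$-Lipschitz maps $m_j$. All expectations below are under its path law $Q$.

A *control* $c=(c_j)$ assigns to each step a vector depending on the earlier path. Write $\|c\|^2=\sum_j\|c_j\|^2$, and let $Q^c$ be the law under which $\xi_j$ is conditionally $\mathcal N(c_j,I)$. The teacher is $Q^e$, where $e_i=(b_i-a_i)/s_i$, and $\mathcal L_S=\frac12\mathbb E\|e\|^2$.

**Linearization.** Fix a function $f$ of the endpoint with values in $[0,1]$. Put $M(c)=\sum_j\langle c_j,\xi_j\rangle$. The density of $Q^c$ with respect to $Q$ is $Z=\exp(M(c)-\|c\|^2/2)$, and

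$$
Z-1-M(c)=(Z-1-\log Z)-\tfrac12\|c\|^2 .
$$

The right side is a difference of two nonnegative variables, each with mean $\frac12\mathbb E\|c\|^2$. Therefore

$$
\big|Q^cf-Qf-\mathbb E[fM(c)]\big|\le\tfrac12\mathbb E\|c\|^2. \tag{12}
$$

**Spreading each correction.** Let $e^{(i)}$ equal $e_i$ at step $i$ and vanish elsewhere. Let $c^{(i)}$ be the control of Lemma 1 on steps $i,\dots,N$, with $y=m_i(Y_{i-1})$ and $z=\sqrt{\tau_i}e_i$. That lemma gives

$$
Q^{c^{(i)}}f=Q^{e^{(i)}}f,\qquad \|c_j^{(i)}\|\le\frac{\sqrt{\tau_i\tau_j}}{T_i}\|e_i\|,\qquad \|c^{(i)}\|^2\le\frac{\tau_i}{T_i}\|e_i\|^2 .
$$

Set $\bar c=\sum_ic^{(i)}$. Applying (12) to each $e^{(i)}$ and $c^{(i)}$ and summing gives

$$
\big|\mathbb E[fM(e)]-\mathbb E[fM(\bar c)]\big|\le2\mathcal L_S. \tag{13}
$$

We next bound $\bar c$ by Hardy's argument. Let $A_j=\sum_{i\le j}\sqrt{\tau_i}\|e_i\|/T_i$, so that $\|\bar c\|^2\le\sum_j\tau_jA_j^2$. Summation by parts gives

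$$
\sum_j\tau_jA_j^2=\sum_iT_i(A_i^2-A_{i-1}^2)\le2\sum_i\sqrt{\tau_i}\|e_i\|A_i\le2\|e\|\Big(\sum_i\tau_iA_i^2\Big)^{1/2}.
$$

Hence $\|\bar c\|^2\le4\|e\|^2$.

**The sampler.** Draw independent $B_i\sim\mathrm{Bernoulli}(p_i)$, with $p_i$ as in Algorithm 1, and run $Q^{\hat c}$ for

$$
\hat c=\sum_i\frac{B_i}{p_i}c^{(i)}.
$$

Each active $c^{(i)}$ needs one teacher call and one extra student call per later step. This gives the stated costs.

Averaging over $B$, the control $\hat c$ has mean $\bar c$. Since $\tau_i/T_i\le\omega_i$,

$$
\tfrac12\mathbb E_B\mathbb E\|\hat c\|^2=\tfrac12\mathbb E\|\bar c\|^2+\tfrac12\sum_i\Big(\frac1{p_i}-1\Big)\mathbb E\|c^{(i)}\|^2\le\Big(4+\frac\Lambda n\Big)\mathcal L_S .
$$

Apply (12) to $\hat c$ and to $e$, and combine with (13). This gives

$$
\big|\mathbb E_BQ^{\hat c}f-Q^ef\big|\le\Big(4+\frac\Lambda n+1+2\Big)\mathcal L_S .
$$

Taking the supremum over $f$ completes the proof. ∎

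### Proof of Proposition 3 (Deterministic Flows)

Let $M=\lceil20n\rceil$ and $\eta=\sqrt{\mathcal L/(2\pi^2M)}$, so that $\frac1{21}\sqrt{\mathcal L/n}\le\eta\le\frac14$. The student has velocity $\eta\sin(x/\eta)$ until time $\frac12$ and velocity zero afterwards. The null teacher equals the student.

Split $[\frac12,1]$ into $M$ equal intervals. Teacher $I$ adds the constant velocity $2\pi M\eta$ on interval $I$. Its loss is $2\pi^2M\eta^2=\mathcal L$, and it shifts the endpoint by $\pi\eta$.

On $[0,\frac12]$, the phase $\varphi=x/\eta$ solves $\dot\varphi=\sin\varphi$. Hence $\frac d{dt}\cos\varphi=-\sin^2\varphi$ and $|\sin\varphi_t|\ge e^{-t}|\sin\varphi_0|$. For the null teacher,

$$
\mathbb E\cos(x_1/\eta)\le e^{-1/(2\eta^2)}-\frac{1-e^{-1}}2\cdot\frac{1-e^{-2/\eta^2}}2\le-0.15 .
$$

For teacher $I$, the same expectation is therefore at least $0.15$.

With the null teacher, the algorithm queries some interval $I$ with probability at most $n/M\le1/20$. Its two expectations of $\cos(\cdot/\eta)$, under the null teacher and teacher $I$, then differ by at most $0.1$. On one of these teachers it errs by at least $0.1$. The test function takes values in $[-1,1]$ and is $1/\eta$-Lipschitz, so $\mathrm{TV}\ge1/20$ and $W_1\ge\eta/10$. ∎
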